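# A Square-Root Law for SIMO-MISO Duality with Gaussian Uplink Codes, and Polynomial Gaps in Capacity and Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract**

With linear beamforming and interference treated as noise, a multiple-input single-output (MISO) interference network and its reversed single-input multiple-output (SIMO) network support the same rates under a total power constraint. We determine how much of this duality survives when the SIMO receivers decode interference. Suppose that Gaussian codebooks, with joint decoding of arbitrary subsets of users, achieve a sum rate of $R\ge3$ nats in the SIMO network. We prove that the MISO network achieves $\frac1{16}\sqrt{R/\log R}$ with the same power, for all gains and all numbers of users and antennas. The square root is unavoidable: on an open set of networks with $L$ users and $L$ antennas, at total power $L$, the SIMO sum capacity is $\Theta(L)$ while no MISO code exceeds $O(\sqrt{L\log L})$. The worst-case ratio of the Gaussian SIMO weighted sum rate to the MISO weighted sum capacity is $L^{1/2+o(1)}$. With non-Gaussian SIMO codes, a polynomial gap persists at high power. For every $\epsilon\in(0,1)$, we construct integer-gain networks in which each SIMO user has $1-\epsilon-o(1)$ degrees of freedom, while the MISO network has only $L^{1-\epsilon/(1+2\epsilon)+o(1)}$ in total.

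**Index Terms**

Uplink-downlink duality, interference network, weighted sum rate, sum capacity, degrees of freedom, lattice precoding, submodularity.

## I. Introduction

Uplink-downlink duality converts a coupled transmitter design into a decoupled receiver design [2]. Lai, Zheng, Lee, and Tan [1] apply it to weighted sum rate maximization in MISO cognitive radio networks. They merge all constraints into one power constraint and reverse the links. Under a quasi-invertibility condition, they then show by Perron-Frobenius theory that the virtual SIMO network has the same optimum. Their receivers treat interference as noise. However, they are most interested in large arrays, and a large receive array can also decode interference. This raises the question of what the virtual network says about the MISO network once decoding is allowed.

The known results suggest that little is lost. The Gaussian broadcast and multiple-access channels are exactly dual [3]–[5]. The two-user multi-antenna interference channel is reciprocal within a constant gap [6]. The many-to-one and one-to-many channels have the same generalized degrees of freedom (DoF) [7]. Reciprocity also holds for linear interference alignment [8], for linear codes in deterministic networks [9], and for the sum rate of integer forcing [10]. In the negative direction, some solvable wireline networks have unsolvable reverses [11], but that result concerns exact solvability with intermediate nodes. We know of no published polynomial separation between a single-hop Gaussian network and its reverse.

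This paper makes three contributions, all under a single total power constraint.

- **A square-root duality for every network (Theorem 1).** A sum rate $R\ge 3$ achieved with Gaussian codebooks and joint decoding in the SIMO network yields a MISO sum rate of $\frac1{16}\sqrt{R/\log R}$. Alternatively, each of the $L$ users can keep its rate up to $\log(2L^2)$ nats.
- **A nearly matching converse for all MISO codes (Theorem 2 and Corollary 1).** With $L$ antennas, the two sum capacities can differ by a factor $\Omega(\sqrt{L/\log L})$, even on an open set of gains. Thus the exponent $1/2$ is exact for Gaussian SIMO codes.
- **A polynomial gap in DoF (Theorem 3).** For special networks with gains in $\{0,1,-2\}$ and at most $L$ antennas, the SIMO users are almost free of interference, while the MISO DoF per user vanish polynomially in $L$.

Several tools are adapted from earlier work. The precoder combines modulo-lattice precoding [12], [13], joint covering with structured codes [14], and random binning [15]. The scheduling argument resembles matroid sampling [16]. The first example imitates index coding with complete side information [17]. The DoF achievability uses digit expansions [18], [19]. The DoF converse uses entropy sumset inequalities [20] and the saturation of entropy under repeated convolution [21].

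Section II gives the model. Section III presents the square-root duality, and Section IV shows that it is tight. Section V treats the DoF. Section VI evaluates the bounds, and Section VII concludes. All proofs are in the Appendix.

*Notation:* Logarithms are natural, $(\cdot)^\dagger$ is the Hermitian transpose, $\mathbf e_i$ is the $i$th unit vector, and $[x]^+=\max(x,0)$. We write $r(S)=\sum_{i\in S}r_i$. Discrete entropy, differential entropy, and mutual information are denoted by $H$, $h$, and $I$.

## II. System Model and Problem Formulation

### A. System Formulation

A network with $L\ge2$ users and $N$ antennas is specified by fixed vectors $\mathbf h_{il}\in\mathbb C^N$, which are known to all nodes. The MISO network and its dual SIMO network are, respectively,

$$
y_i=\sum_{l=1}^L\mathbf h_{il}^\dagger\mathbf x_l+z_i,
\qquad\qquad
\mathbf y_l=\sum_{i=1}^L\mathbf h_{il}x_i+\mathbf z_l. \tag{1}
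$$

All noise entries are independent $\mathcal{CN}(0,1)$. Each transmitter has an independent message for the receiver with the same index. In both networks, the total average power is at most $P$.

The model in [1] has power weights $a_l$ and noise variances $n_i$, which exchange roles in the dual. When these are positive, replacing $\mathbf h_{il}$ by $\mathbf h_{il}/\sqrt{a_ln_i}$ gives (1).

### B. Problem Formulation

Let $C_{\rm MISO}(P)$ and $C_{\rm SIMO}(P)$ be the sum capacities over all codes with vanishing average error probability. The sum DoF $d_{\rm MISO}$ and $d_{\rm SIMO}$ are the corresponding values of $\limsup_{P\to\infty}C(P)/\log P$.

The standard way to go beyond linear receivers is to let each receiver jointly decode a set of users and treat the others as noise [22], [23].

**Definition 1:** A rate vector $\mathbf r\ge\mathbf 0$ is *Gaussian-achievable* in the SIMO network if there are powers $p_i\ge0$ with $\sum_ip_i\le P$, and sets $D_l\ni l$, such that

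$$
r(S)\le\log\det\Big(\mathbf I+\mathbf N_l^{-1}\sum_{i\in S}p_i\mathbf h_{il}\mathbf h_{il}^\dagger\Big)
\quad\text{for all } l \text{ and all } S\subseteq D_l, \tag{2}
$$

where $\mathbf N_l=\mathbf I+\sum_{i\notin D_l}p_i\mathbf h_{il}\mathbf h_{il}^\dagger$.

The choice $D_l=\{l\}$ gives the linear minimum mean square error receivers of [1]. Deleting users preserves (2). Taking $S=\{l\}$ shows that

$$
r_l\le p_l\|\mathbf h_{ll}\|^2. \tag{3}
$$

**Remark 1:** Replacing a user by several copies with the same channel vectors does not increase $C_{\rm MISO}(P)$. Indeed, the signals of the copies may be taken to have zero mean. The original transmitter sends their sum, whose power is the sum of their powers, and the original receiver runs all their decoders.

## III. Square-Root Duality

### A. Lattice Precoding

We first construct a transmit counterpart of joint decoding. Each MISO receiver owns a lattice. If SIMO receiver $l$ decodes user $i\ne l$, then MISO transmitter $l$ places its interference at receiver $i$ near a known coset of that lattice. Receiver $i$ removes all such interference with one modulo operation.

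**Lemma 1:** Consider a MISO network with channel vectors $\mathbf g_{il}$ and noise variances $\nu_i>0$. Fix $\sigma^2>0$, matrices $\mathbf Q_l\succeq\mathbf 0$, sets $D_l\ni l$, and real numbers $\lambda_i$. Let $\mathbf G_{l,S}$ have the columns $\mathbf g_{il}$, $i\in S$. Suppose that

$$
\log\det\big(\mathbf I+\sigma^{-2}\mathbf G_{l,S}^\dagger\mathbf Q_l\mathbf G_{l,S}\big)\ge\sum_{i\in S}\lambda_i
\quad\text{for all } l \text{ and all } S\subseteq D_l. \tag{4}
$$

Then the rates $[\lambda_i-\log(v_i/\sigma^2)]^+$ are achievable with total power $\sum_l\operatorname{tr}\mathbf Q_l$, where

$$
v_i=\nu_i+\sum_{l:\,i\in D_l}\sigma^2+\sum_{l:\,i\notin D_l}\mathbf g_{il}^\dagger\mathbf Q_l\mathbf g_{il}.
$$

See Appendix A for the proof.

Condition (4) has the same form as (2), but the precoder pays two extra costs. It spends power in every direction that it controls, and its rounding errors add up at each receiver. Both costs grow with the number of active users.

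### B. Randomized Scheduling

We control these costs by scheduling a random sample of users. The next lemma shows that a small sample is likely to satisfy a much stronger form of (2).

**Lemma 2:** Let vectors $\mathbf b_i$ and numbers $r_i>0$, indexed by a finite set $D$, satisfy

$$
r(S)\le\log\det\Big(\mathbf I+\sum_{i\in S}r_i\mathbf b_i\mathbf b_i^\dagger\Big)\quad\text{for all }S\subseteq D. \tag{5}
$$

Fix $\lambda>0$ and $\beta\ge2e^\lambda$. Call a list of elements of $D$, with repetitions allowed, *admissible* if every sublist $S$ satisfies

$$
F(S):=\log\det\Big(\mathbf I+\beta\sum_{i\in S}\mathbf b_i\mathbf b_i^\dagger\Big)\ge\lambda|S|.
$$

Given an admissible list of length $m$, let $J\subseteq D$ be the set of elements whose addition makes it inadmissible. Then $r(J)\le4\lambda m$. See Appendix B for the proof.

**Algorithm 1 (Conversion of a SIMO Scheme into a MISO Scheme):**

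Start from $\mathbf r$, $p_i$, and $D_l$ satisfying (2), with the zero-rate users deleted. Set

$$
R=\sum_ir_i,\qquad k=\Big\lfloor\tfrac14\sqrt{R/\log R}\Big\rfloor,\qquad \lambda=\log(25k),\qquad\beta=R/k,
$$

and assume that $R\ge3$ and $k\ge1$. Define

$$
\nu_i=p_i/r_i,\qquad \mathbf g_{il}=\sqrt{\nu_i}\,\mathbf h_{il},\qquad \mathbf b_{il}=\mathbf N_l^{-1/2}\mathbf g_{il}.
$$

① Create $k$ streams. Assign each stream $a$ independently to a user $i_a$, with $\Pr(i_a=i)=r_i/R$.

② For each stream $a$, put $l=i_a$ and $A_a=\{c:i_c\in D_l\}$. Let $\boldsymbol\Pi_a$ be the orthogonal projector onto the span of $\{\mathbf b_{i_cl}:c\in A_a\}$, and set

$$
\mathbf Q_a=\frac P{k^2}\,\mathbf N_l^{-1/2}\boldsymbol\Pi_a\mathbf N_l^{-1/2}.
$$

③ Retain stream $a$ if the list $(i_c)_{c\in A_a}$ is admissible for the vectors $(\mathbf b_{i\,i_a})_{i\in D_{i_a}}$ and

$$
\nu_{i_a}+\sum_{c:\,a\notin A_c}\mathbf g_{i_ai_c}^\dagger\mathbf Q_c\,\mathbf g_{i_ai_c}\le\frac{8P}R. \tag{6}
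$$

④ Transmit the retained streams by Lemma 1, with $\sigma^2=P/(kR)$ and the same $\lambda$ for every stream.

### C. The Duality Theorem

**Theorem 1:** Let $\mathbf r$ be Gaussian-achievable in the SIMO network with total power $P$, and let $R=\sum_ir_i$. With the same total power:

(a) The MISO network achieves the rates $[r_i-\log(2L^2)]^+$ simultaneously.

(b) We always have $C_{\rm MISO}(P)\ge\log(1+R)$. If $R\ge3$, then

$$
C_{\rm MISO}(P)\ge\frac1{16}\sqrt{\frac R{\log R}}. \tag{7}
$$

See Appendix C for the proof.

**Remark 2:** The bound (7) does not involve $L$, $N$, or the gains. By Remark 1, it therefore also covers Gaussian rate splitting with any finite number of layers and fixed powers, where each receiver jointly decodes its own layers and any chosen set of other layers. One regards each layer as a copy of its user.

## IV. Tightness of the Square-Root Law

Let $N=L$, and consider the gains

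$$
\mathbf h_{ll}=\mathbf e_l,\qquad\mathbf h_{il}=\mathbf e_l+\mathbf e_i\quad(i\ne l). \tag{8}
$$

Each SIMO receiver hears all users on one antenna and has a separate antenna for each interferer. It can decode and subtract the interferers at no cost in power. A MISO transmitter has a separate antenna for cancelling its interference at each other receiver, but it must supply power to every antenna that it uses. We show that coding cannot avoid this expense.

For a general network, let $\boldsymbol\Delta_l$ be the matrix with the columns $\mathbf h_{il}-\mathbf h_{ll}$, $i\ne l$.

**Theorem 2:**

(a) Suppose that $\|\mathbf h_{ll}\|$ and the spectral norm of $\boldsymbol\Delta_l$ are at most $\kappa$ for all $l$. With $u=2\kappa^2P$,

$$
C_{\rm MISO}(P)\le2\sqrt{u\log(1+u)}. \tag{9}
$$

(b) The network (8) satisfies (9) with $\kappa=1$, while $C_{\rm SIMO}(P)=L\log(1+P/L)$. This sum rate is Gaussian-achievable.

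(c) Suppose that $N=L$, and that all $\|\mathbf h_{il}\|$ and all singular values of all $\boldsymbol\Delta_l$ lie in $(\frac12,\frac32)$. Then (9) holds with $\kappa=\frac32$, while the sum rate $\frac L3\log(1+\frac P{4L})$ is Gaussian-achievable in the SIMO network.

See Appendix D for the proof.

The networks in (c) form an open set containing (8). At $P=L$, they have $C_{\rm SIMO}=\Theta(L)$ and $C_{\rm MISO}=O(\sqrt{L\log L})$. Hence (7) is tight within a factor $O(\log R)$. At $P=L^2$, reversing the SIMO network (8) loses $(1-o(1))\log L$ nats per user. Hence the loss in Theorem 1(a) is tight within a factor $2+o(1)$.

The two theorems also settle the exponent for weighted sum rates. Consider the ratio of the best Gaussian-achievable SIMO weighted sum rate to the MISO weighted sum capacity. Let $\Gamma(L)$ be its supremum over all $L$-user networks, antenna numbers, powers, and nonnegative weights for which the denominator is positive.

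**Corollary 1:** There are absolute constants $c_1,c_2>0$ such that

$$
c_1\sqrt{L/\log L}\le\Gamma(L)\le c_2\sqrt L\,\log^2L.
$$

See Appendix E for the proof.

## V. A Polynomial Gap in Degrees of Freedom

By Theorem 1(a), the schemes of Definition 1 never give the SIMO network more DoF than the MISO network has. This section shows that structured codes can give it polynomially more.

### A. Network Construction

Fix $\epsilon\in(0,1)$ and a large integer $t$. Set $M=\lceil4^{\epsilon t}\rceil$ and $K=4^tM$. Choose a prime $q$ with $(t+1)K\le q\le2(t+1)K$. The users are the $L=Mq$ points of $\{0,\dots,M-1\}\times\mathbb F_q\subseteq\mathbb F_q^2$.

Assign a distinct slope in $\mathbb F_q$ to each pair $(c,j)$ with $1\le c\le K$ and $0\le j\le t$. The lines of one slope partition the users into $q$ sets of size $M$. Let $B_{cj}(l)$ be the set of the $M-1$ other users on the line through $l$ with the slope of $(c,j)$. For fixed $l$, these sets are disjoint.

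SIMO receiver $l$ has $N=Kt+1\le L$ antennas. With $a_{cj}=\sum_{i\in B_{cj}(l)}x_i$, its noiseless outputs are

$$
y_{cj}=a_{cj}-2a_{c,j-1}\quad(1\le c\le K,\ 1\le j\le t),\qquad
y_0=x_l+\sum_{c=1}^Ka_{c0}. \tag{10}
$$

This specifies all $\mathbf h_{il}$, with entries in $\{0,1,-2\}$. A SIMO receiver sees the $K$ groups of interferers separately and can resolve each group by rounding. A MISO receiver sees only their sum.

### B. Entropy Bounds

The first lemma is a multi-antenna form of the known entropy bound for integer gains [18], [19].

**Lemma 3:** Consider a SIMO network with integer gains. Let the inputs $x_i$ be independent, finitely supported, integer random variables. Let $\bar{\mathbf y}_l=(\bar y_{l1},\dots,\bar y_{lN})$ be the noiseless outputs. Suppose that $H(\bar y_{la}\mid\bar y_{l1},\dots,\bar y_{l,a-1})\le\eta$ for all $l$ and $a$, where $\eta>0$. Then the DoF $I(x_l;\bar{\mathbf y}_l)/\eta$ are simultaneously achievable. See Appendix F for the proof.

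For independent random vectors $A,B\in\mathbb C^n$ of finite power, and an independent $Z\sim\mathcal{CN}(\mathbf 0,\mathbf I)$, define

$$
\Phi(A)=\tfrac1nI(A;A+Z),\qquad
\Phi(A\mid B)=\tfrac1nI(A;A+B+Z)=\Phi(A+B)-\Phi(B).
$$

**Lemma 4:** Let $A,B,C$ be independent, let $T_1,\dots,T_m$ be independent with sum $T$, and let $s$ be a positive integer.

1. $0\le\Phi(A\mid B+C)\le\Phi(A\mid B)$, and $\Phi(A\mid C)\le\Phi(A\mid B)+\Phi(B\mid C)$.
2. $\sum_c\Phi(T_c\mid T-T_c)\le\Phi(T)$.
3. $\Phi(sA\mid sB)\le\Phi(A\mid B)+2\log s$.
4. Let $A_1,\dots,A_s$ be arbitrarily dependent. Let $B_1,\dots,B_s$ be independent of each other and of $(A_1,\dots,A_s)$. Then $\Phi(\sum_jA_j\mid\sum_jB_j)\le\sum_j\Phi(A_j\mid B_j)+s\log s$.
5. $\frac1m\sum_c\Phi(sT_c\mid T-T_c)\le\frac{s^2}m\Phi(T)+s\log s$.

See Appendix G for the proof.

Part 5 is the source of the asymmetry. At high power, a sum of many more than $s^2$ independent signals hides a typical summand, even after that summand is amplified by $s$.

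### C. The Separation

**Theorem 3:** Fix $\epsilon\in(0,1)$, and let $t\to\infty$ in the network (10). All SIMO users simultaneously achieve $1-\epsilon-o(1)$ DoF, whereas $q\le d_{\rm MISO}\le(t+3)q$. Thus,

$$
d_{\rm SIMO}\ge(1-\epsilon-o(1))L,\qquad d_{\rm MISO}=L^{\,1-\frac{\epsilon}{1+2\epsilon}+o(1)}.
$$

See Appendix H for the proof.

For small $\epsilon$, the SIMO network nearly attains the interference-free value $L$. Taking $\epsilon$ close to one gives $d_{\rm SIMO}/d_{\rm MISO}\ge L^{1/3-\delta}$ for any fixed $\delta>0$ and all large $t$. The DoF do not depend on positive power weights or noise variances, so no other choice of these parameters in the virtual network restores the duality.

## VI. Numerical Examples

The table evaluates the closed-form bounds for the network (8) at $P=L$, in nats per channel use. The last column schedules a set $A$ of $\sqrt L$ users with equal powers. The beam of user $l$ is proportional to $\mathbf e_l-\sum_{i\in A\setminus\{l\}}\mathbf e_i$. These beams cancel all interference within $A$ and give each scheduled user the rate $\log2$.

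| $L$ | SIMO sum capacity | MISO upper bound (9) | MISO zero forcing |
|---|---|---|---|
| $10^2$ | 69.3 | 65.2 | 6.9 |
| $10^4$ | 6931 | 891 | 69.3 |
| $10^6$ | 693147 | 10774 | 693.1 |

In this network, linear beamforming is within a factor $O(\sqrt{\log L})$ of the MISO capacity. By linear duality, it falls short of the SIMO capacity by a factor $\Omega(\sqrt{L/\log L})$.

## VII. Conclusions

When SIMO receivers jointly decode Gaussian codebooks, exact beamforming duality gives way to a square-root law, which is tight up to a logarithmic factor. The sum capacities of a MISO network and its dual can differ polynomially, and so can their sum DoF.

The separating examples use a number of antennas that grows with $L$, and the DoF example uses special gains. Theorem 1 is not proved for arbitrary SIMO codes. For the true sum capacities, the worst-case ratio $C_{\rm SIMO}/C_{\rm MISO}$ lies between $\Omega(\sqrt{L/\log L})$ and the single-user bound $L$. Its exact exponent remains open.

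## Appendix

### A. Proof of Lemma 1

*Proof:* We use Siegel's mean value theorem [24]. For each $V>0$, there is a random lattice $\Lambda\subset\mathbb C^n\cong\mathbb R^{2n}$ of covolume $V$ such that

$$
\mathbf E\sum_{w\in\Lambda\setminus\{0\}}\phi(w)=V^{-1}\int\phi
$$

for every measurable $\phi\ge0$. Fix $\delta>0$. Draw independent such lattices $\Lambda_i$ with covolumes $V_i=(\pi e\sigma^2e^{\lambda_i-2\delta})^n$.

*Step 1: Uniformity modulo the lattices.* Fix $l$. Let $X_l$ consist of $n$ independent $\mathcal{CN}(\mathbf 0,\mathbf Q_l)$ vectors. For $i\in D_l$, let $U_{il}=\mathbf g_{il}^\dagger X_l+E_{il}$, with independent $E_{il}\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I_n)$.

Let $f$ be the density of $(U_{il})_{i\in D_l}$. Let $f_S$ be its marginal on $S$, and let $h_S$ be the entropy of $f_S$ per letter. By (4),

$$
h_S\ge\sum_{i\in S}\log(\pi e\sigma^2e^{\lambda_i}).
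$$

Let $\tilde f$ be the restriction of $f$ to the set where $f_S(u_S)\le e^{-n(h_S-\delta)}$ for all nonempty $S\subseteq D_l$. Its mass $\mu$ tends to one by the law of large numbers.

Let $\bar f$ be the periodization of $\tilde f$ on the torus $\prod_{i\in D_l}\mathbb C^n/\Lambda_i$, which has volume $V=\prod_{i\in D_l}V_i$. Then

$$
V\int\bar f^{\,2}=V\sum_{w\in\prod_{i\in D_l}\Lambda_i}\int\tilde f(u)\tilde f(u+w)\,du.
$$

Group the terms by $S=\{i:w_i=0\}$, and apply Siegel's theorem to each $i\notin S$. The group $S=\emptyset$ has mean $\mu^2\le1$. Every other group has mean at most

$$
\Big(\prod_{i\in S}V_i\Big)\int\tilde f(u)f_S(u_S)\,du\le e^{-n\delta(2|S|-1)}\le e^{-n\delta}.
$$

Therefore,

$$
\mathbf E\Big[V\int(\bar f-1/V)^2\Big]\le2-2\mu+2^{|D_l|}e^{-n\delta}\to0.
$$

By the Cauchy-Schwarz inequality, we can fix the lattices so that, for every $l$, the law of $(U_{il}\bmod\Lambda_i)_{i\in D_l}$ is within $o(1)$ of uniform in total variation.

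*Step 2: Encoding.* Draw independent uniform codewords $c_l(m)\in\mathbb C^n/\Lambda_l$. Also draw independent uniform dithers $\tau_{il}\in\mathbb C^n/\Lambda_i$ for $i\in D_l\setminus\{l\}$. To send the message $m_l$, put $\tau_{ll}=c_l(m_l)$. Sample $(X_l,(E_{il})_i)$ from its conditional law given $U_{il}\equiv\tau_{il}\pmod{\Lambda_i}$ for all $i\in D_l$, and transmit $X_l$.

These samples are independent across transmitters. By Step 1, their law is within $o(1)$ of the unconditioned Gaussian law.

*Step 3: Decoding.* Receiver $i$ subtracts its dithers and reduces modulo $\Lambda_i$. It obtains $c_i(m_i)+\tilde Z_i$, where

$$
\tilde Z_i=Z_i-\sum_{l:\,i\in D_l}E_{il}+\sum_{l:\,i\notin D_l}\mathbf g_{il}^\dagger X_l.
$$

By Step 2, $\|\tilde Z_i\|^2\le ne^\delta v_i$ with probability tending to one. The receiver looks for a unique codeword within this squared distance on the torus. A wrong codeword is uniform and independent of the observation, so it passes the test with probability at most $(\pi e^{1+\delta}v_i)^n/V_i$. Thus the error probability vanishes at every rate below $\lambda_i-\log(v_i/\sigma^2)-3\delta$.

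Finally, replace $X_l$ by zero whenever its energy exceeds $ne^\delta\operatorname{tr}\mathbf Q_l$. This event has vanishing probability. Fixing the codewords, the dithers, and one sample for each message gives a deterministic code. Scaling all $\mathbf Q_l$ and $\sigma^2$ by $e^{-\delta}$ at the outset preserves (4) and meets the power constraint. Letting $\delta\to0$ completes the proof. ■

### B. Proof of Lemma 2

*Proof:* Regard sublists as sets of positions. The function $F$ is monotone and submodular. On sublists of the given list, $\psi(S)=F(S)-\lambda|S|$ is nonnegative and submodular. Hence $\psi(S\cup S')\le\psi(S)+\psi(S')$.

Write $S+j$ for $S$ with a new copy of $j$ appended. For each $j\in J$, some sublist $S_j$ satisfies $F(S_j+j)<\lambda(|S_j|+1)$. It follows that

$$
\psi(S_j)<\lambda,\qquad F(S_j+j)-F(S_j)<\lambda.
$$

The sublist $U=\bigcup_{j\in J}S_j$ is already a union of at most $m$ of the $S_j$. Therefore $F(U)=\psi(U)+\lambda|U|\le2\lambda m$.

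Let $\boldsymbol\Sigma=\mathbf I+\beta\sum_{i\in U}\mathbf b_i\mathbf b_i^\dagger$. For $j\in J$, submodularity gives

$$
\log\big(1+\beta\,\mathbf b_j^\dagger\boldsymbol\Sigma^{-1}\mathbf b_j\big)=F(U+j)-F(U)<\lambda,
$$

so $\mathbf b_j^\dagger\boldsymbol\Sigma^{-1}\mathbf b_j\le e^\lambda/\beta\le\frac12$. Now use (5), the inequality $\boldsymbol\Sigma\succeq\mathbf I$, and $\log\det(\mathbf I+\mathbf X)\le\operatorname{tr}\mathbf X$ for $\mathbf X\succeq\mathbf 0$:

$$
r(J)\le\log\det\Big(\boldsymbol\Sigma+\sum_{j\in J}r_j\mathbf b_j\mathbf b_j^\dagger\Big)
\le F(U)+\sum_{j\in J}r_j\mathbf b_j^\dagger\boldsymbol\Sigma^{-1}\mathbf b_j
\le2\lambda m+\tfrac12r(J).
$$

Hence $r(J)\le4\lambda m$. ■

### C. Proof of Theorem 1

*Proof:* Delete the users with zero rate. By (3), all remaining powers are positive.

(a) Multiply the output of MISO receiver $i$ by $\sqrt{p_i}$. This gives $\mathbf g_{il}=\sqrt{p_i}\,\mathbf h_{il}$ and $\nu_i=p_i$. Let $\boldsymbol\Pi_l$ project onto the span of $\{\mathbf N_l^{-1/2}\mathbf g_{il}:i\in D_l\}$, and set

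$$
\sigma^2=P/L^2,\qquad\mathbf Q_l=\sigma^2\mathbf N_l^{-1/2}\boldsymbol\Pi_l\mathbf N_l^{-1/2},\qquad\lambda_i=r_i.
$$

Then (4) is exactly (2). Moreover,

$$
\operatorname{tr}\mathbf Q_l+\sum_{i\notin D_l}\mathbf g_{il}^\dagger\mathbf Q_l\mathbf g_{il}=\operatorname{tr}(\mathbf N_l\mathbf Q_l)\le P/L.
$$

Thus the total power is at most $P$, and $v_i\le2P$. Lemma 1 proves (a).

(b) By (3), $R\le P\max_l\|\mathbf h_{ll}\|^2$. Serving the best user alone therefore achieves $\log(1+R)$. This also proves (7) when $R\ge3$ and $k=0$ in Algorithm 1, since the right side of (7) is then below $1/4$.

Now let $R\ge3$ and $k\ge1$, and use the notation of Algorithm 1. From $R\ge16k^2\log R$ we get $R\ge16$, and then $R\ge32k^2\ge25k$. Hence

$$
R\ge16k^2\lambda\ge50k^2,\qquad\beta\ge50k=2e^\lambda.
$$

For each $l$, condition (2) is (5) for the vectors $(\mathbf b_{il})_{i\in D_l}$. Thus Lemma 2 applies.

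*Admissibility.* Fix a stream $a$, and reveal $i_a$ first. The list $(i_a)$ is admissible by Lemma 2 with $m=0$. Reveal the other streams one at a time, appending those whose users lie in $D_{i_a}$. By Lemma 2, the $m$th of these draws causes the first failure with probability at most $4\lambda m/R$. The total failure probability is at most $2\lambda k^2/R\le1/8$.

*Power and leakage.* For each stream $c$, with $l=i_c$,

$$
\operatorname{tr}\mathbf Q_c+\sum_{i\notin D_l}r_i\,\mathbf g_{il}^\dagger\mathbf Q_c\mathbf g_{il}=\operatorname{tr}(\mathbf N_l\mathbf Q_c)\le P/k. \tag{11}
$$

So the total power is at most $P$.

Fix $a\ne c$. On the event $a\notin A_c$, the matrix $\mathbf Q_c$ equals the matrix computed without stream $a$. The latter depends only on the other draws and also satisfies (11). Averaging over $i_a$ shows that the term of stream $c$ in (6) has mean at most $P/(kR)$. Also, $\mathbf E\,\nu_{i_a}=\sum_ip_i/R\le P/R$. The left side of (6) therefore has mean at most $2P/R$, and (6) fails with probability at most $1/4$.

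*Rates.* Each stream is retained with probability more than $1/2$, so some outcome retains at least $k/2$ streams. Regard these streams as copies of their users, as in Remark 1, and multiply the output of user $i$ by $\sqrt{\nu_i}$. Apply Lemma 1 with the sets $A_a$ restricted to the retained streams.

Since $P/(k^2\sigma^2)=\beta$, admissibility gives (4). By (6), $v_a\le8P/R+k\sigma^2=9k\sigma^2$. Each retained stream thus achieves $\log(25/9)>1$, and

$$
C_{\rm MISO}(P)\ge\frac k2\ge\frac1{16}\sqrt{R/\log R}.\qquad■
$$

### D. Proof of Theorem 2

*Proof:* (a) Take any reliable sequence of codes, with length $n$, messages $W_l$, codewords $X_l$, and powers $p_l$. Put $S_l=\mathbf h_{ll}^\dagger X_l$ and $V_{il}=(\mathbf h_{il}-\mathbf h_{ll})^\dagger X_l$, so that

$$
Y_i=\sum_lS_l+\sum_{l\ne i}V_{il}+Z_i.
$$

Let $s_l$ and $v_{il}$ be the average variances per letter of $S_l$ and $V_{il}$. By assumption, $s_l\le\kappa^2p_l$ and $\sum_{i\ne l}v_{il}\le\kappa^2p_l$.

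Fix a set $B$ of users and $i\in B$. Write $S_B=\sum_{l\in B}S_l$ and $V_{iB}=\sum_{l\in B\setminus\{i\}}V_{il}$. Reveal all messages outside $B$ to receiver $i$. Split its noise into independent parts $Z'$ and $Z''$, each of variance $1/2$, and give it both $S_B+Z'$ and $V_{iB}+Z''$. By Fano's inequality,

$$
n(r_i-o(1))\le I(W_i;S_B+Z')+I(W_i;V_{iB}+Z''\mid S_B+Z').
$$

The second term is at most

$$
h(V_{iB}+Z'')-h(Z'')\le2n\sum_{l\in B\setminus\{i\}}v_{il}.
$$

In the first term, the observation has the same joint law with the messages for every $i\in B$. Since the messages are independent,

$$
\sum_{i\in B}I(W_i;S_B+Z')\le I\big((W_i)_{i\in B};S_B+Z'\big)\le n\log\Big(1+2\sum_{l\in B}s_l\Big).
$$

Consequently,

$$
r(B)\le\log\Big(1+2\sum_{l\in B}s_l\Big)+2\sum_{i,l\in B,\ i\ne l}v_{il}+o(1).
$$

Include each user in $B$ independently with probability $\theta$. Taking expectations, applying Jensen's inequality, and letting $n\to\infty$ gives

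$$
\theta\sum_ir_i\le\log(1+\theta u)+\theta^2u.
$$

The choice $\theta=\sqrt{\log(1+u)/u}\le1$ proves (9).

(b) The columns of $\boldsymbol\Delta_l$ are orthonormal and $\|\mathbf h_{ll}\|=1$, so $\kappa=1$. In the SIMO network, let $p_i=\rho=P/L$, and let every receiver decode all users.

Fix $l$, and let $\mathbf H_S$ have the columns $\mathbf h_{il}$, $i\in S$. These are linearly independent integer vectors, so all their Gram determinants are at least one. Hence

$$
\det(\mathbf I+\rho\mathbf H_S^\dagger\mathbf H_S)=\sum_{T\subseteq S}\rho^{|T|}\det(\mathbf H_T^\dagger\mathbf H_T)\ge(1+\rho)^{|S|}.
$$

Thus (2) holds with $r_i=\log(1+\rho)$. Conversely, every code satisfies $r_i\le\log(1+p_i)$, and concavity gives the matching upper bound.

(c) Use the same powers and decoding sets. Consider the vectors $\mathbf x\in\mathbb C^S$ with $\sum_ix_i=0$, and with $x_l=0$ if $l\in S$. They form a subspace of dimension at least $|S|-2$, on which

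$$
\|\mathbf H_S\mathbf x\|=\Big\|\sum_{i\in S\setminus\{l\}}x_i(\mathbf h_{il}-\mathbf h_{ll})\Big\|\ge\tfrac12\|\mathbf x\|.
$$

Each column of $\mathbf H_S$ also has norm above $1/2$. So, for nonempty $S$, at least $\max(1,|S|-2)\ge|S|/3$ singular values of $\mathbf H_S$ are at least $1/2$. Hence (2) holds with $r_i=\frac13\log(1+\rho/4)$. ■

### E. Proof of Corollary 1

*Proof:* The lower bound follows from Theorem 2(b) with $P=L$ and equal weights.

For the upper bound, let $\mathbf r$ be Gaussian-achievable, and let $W=\sum_iw_ir_i>0$. Delete the users with $w_ir_i<W/(2L)$, which loses at most $W/2$. Put $\gamma=2\log(2L^2)$, and divide the remaining users into classes as follows.

- The users with $r_i\ge\gamma$ form one class. They keep half their rates by Theorem 1(a).
- The users with $r_i\le1/L$ form another. Give each a time fraction $1/L$ and the power $Lp_i$. By (3), user $i$ achieves at least $\frac1L\log(1+Lr_i)\ge r_i\log2$.
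- All other users have $W/(2L\gamma)\le w_i\le WL$. Split them into $O(\log L)$ classes whose weights agree within a factor of two. Each class has sum rate at most $L\gamma$. By Theorem 1(b), it keeps a fraction $\Omega(1/(\sqrt L\log L))$ of its weighted sum rate.

One of these classes carries the weighted sum rate $\Omega(W/\log L)$. Serving that class alone proves the bound. ■

### F. Proof of Lemma 3

*Proof:* Fix $\eta'>\eta$. Take $m$ independent copies of the inputs, and a prime $p\in[e^{m\eta'},2e^{m\eta'}]$. Let $\phi:\mathbb Z^m\to\mathbb F_p$ be a uniformly random homomorphism.

For large $m$, two distinct possible output sequences of one antenna differ modulo $p$. They therefore have the same image under $\phi$ with probability $1/p$. Given the earlier antennas, there are at most $e^{m(\eta+o(1))}$ conditionally typical sequences on the next antenna. By a union bound, some $\phi$ allows every receiver to recover $\bar{\mathbf y}_l^m$ from $(\phi(\bar y_{la}^m))_a$, one antenna at a time, with error probability $o(1)$.

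Let $\xi_i\in\{0,\dots,p-1\}$ represent $\phi(x_i^m)$. Let $\boldsymbol\zeta_l$ be the noiseless output for the inputs $\xi_i$. Then $\zeta_{la}\equiv\phi(\bar y_{la}^m)\pmod p$ and $|\zeta_{la}|\le Gp$, where $G$ is the largest sum of absolute gains into one antenna. By Fano's inequality,

$$
I(\xi_l;\boldsymbol\zeta_l)=I(x_l^m;\boldsymbol\zeta_l)\ge mI(x_l;\bar{\mathbf y}_l)-o(m).
$$

Put $b=2Gp+1$. In both the real and the imaginary part, user $i$ sends $\sum_{j=0}^{J-1}b^j\xi_i^{(j)}$, where all digits are independent copies of $\xi_i$. The total power is at most $2Lb^{2J}$. Balanced base-$b$ expansions are unique, so the noiseless output determines every $\boldsymbol\zeta_l^{(j)}$.

Rounding the noisy output gives the noiseless output plus rounded noise, whose entropy does not depend on $J$. Random coding with single-user decoding therefore achieves $2J\,I(\xi_l;\boldsymbol\zeta_l)-O(1)$. This gives $I(\xi_l;\boldsymbol\zeta_l)/\log b$ DoF. Let $m\to\infty$, and then let $\eta'\to\eta$. ■

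### G. Proof of Lemma 4

*Proof:* 1) The first statement is data processing. The second follows from

$$
\Phi(A+C)\le\Phi(A+B+C)=\Phi(A\mid B+C)+\Phi(B\mid C)+\Phi(C).
$$

2) By part 1, $\Phi(T_c\mid T-T_c)\le\Phi(T_c\mid\sum_{c'<c}T_{c'})$. The right sides telescope.

3) Let $\alpha\ge1$ be real. Adding independent noise increases entropy, so $h(A+B+Z/\alpha)\le h(A+B+Z)$. From $I(B;B+Z/\alpha)\ge I(B;B+Z)$ we get $h(B+Z/\alpha)\ge h(B+Z)-2n\log\alpha$. Hence

$$
\tfrac1nI(A;A+B+Z/\alpha)\le\Phi(A\mid B)+2\log\alpha. \tag{12}
$$

Take $\alpha=s$.

4) Write $Z=\sum_jZ_j/\sqrt s$ with independent copies $Z_j$, and put $O_j=A_j+B_j+Z_j/\sqrt s$. The noises $B_j+Z_j/\sqrt s$ are independent. Therefore,

$$
I\Big(\sum_jA_j;\sum_jO_j\Big)\le I\big((A_j)_j;(O_j)_j\big)\le\sum_jI(A_j;O_j).
$$

Apply (12) with $\alpha=\sqrt s$.

5) Let $b=\lfloor(m-1)/s\rfloor$, so that $b+1\ge m/s$. Choose $c$ uniformly. Then choose disjoint $b$-element subsets $S_1,\dots,S_s$ of the other indices uniformly. By parts 1 and 4, with every $A_j=T_c$,

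$$
\Phi(sT_c\mid T-T_c)\le\sum_{j=1}^s\Phi\Big(T_c\,\Big|\sum_{c'\in S_j}T_{c'}\Big)+s\log s.
$$

Given the set $S_j\cup\{c\}$, the index $c$ is uniform in it. By parts 1 and 2, each term of the sum has mean at most $\Phi(T)/(b+1)\le s\Phi(T)/m$. ■

### H. Proof of Theorem 3

*Proof:* *SIMO achievability.* Let the inputs be uniform on $\{-A,\dots,A\}$, where $A=\lfloor2^t/(t\sqrt M)\rfloor$. Then $\log A=(1-\epsilon-o(1))\,t\log2$.

Each $y_{cj}$ in (10) has variance at most $5MA^2\le5\cdot4^t/t^2$. An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. So $H(y_{cj})\le t\log2$ for large $t$.

Telescoping gives

$$
\sum_{j=1}^t2^{t-j}y_{cj}=a_{ct}-2^ta_{c0}.
$$

This determines $a_{c0}$ by rounding whenever $|a_{ct}|<2^{t-1}$. By Hoeffding's inequality, that condition fails for some $c$ with probability at most $2Ke^{-t^2/8}$, where $K\le16^t$. The sum $\sum_ca_{c0}$ takes $e^{O(t)}$ values. By Fano's inequality, its entropy given all $y_{cj}$ is at most one for large $t$. Consequently,

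$$
H\big(y_0\mid(y_{cj})_{c,j}\big)\le\log(2A+1)+1\le t\log2,\qquad I(x_l;\bar{\mathbf y}_l)\ge\log(2A+1)-1.
$$

Apply Lemma 3 with $\eta=t\log2$ and with $y_0$ ordered last. Every user obtains $1-\epsilon-o(1)$ DoF.

*MISO converse.* Fix $t$, let $P\ge1$, and take any reliable sequence of codes. Below, $O(1)$ depends on the network but not on $P$ or the code.

Let $X_{l,0}$ and $X_{l,cj}$ be the sequences that transmitter $l$ sends on the antennas corresponding to $y_0$ and $y_{cj}$. Put $X_{l,c0}=X_{l,0}$ and $X_{l,c,t+1}=0$. By transposing (10), every receiver in $B_{cj}(l)$ hears from transmitter $l$ the signal

$$
U_{l,cj}=X_{l,cj}-2X_{l,c,j+1},\qquad0\le j\le t.
$$

For every $c$, these signals satisfy

$$
X_{l,0}=\sum_{j=0}^t2^jU_{l,cj}. \tag{13}
$$

Define $T_{l,cj}=\sum_{i\in B_{cj}(l)}U_{i,cj}$ and $V_{lj}=\sum_cT_{l,cj}$. Since $i\in B_{cj}(l)$ if and only if $l\in B_{cj}(i)$, receiver $l$ observes

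$$
Y_l=X_{l,0}+\sum_{j=0}^tV_{lj}+Z_l.
$$

For fixed $l$, the sets $B_{cj}(l)$ are disjoint and exclude $l$. Hence the $T_{l,cj}$ are independent of each other and of the signals of transmitter $l$.

By Fano's inequality, (13), and part 4 of Lemma 4, for every $c$,

$$
r_l\le\sum_{j=0}^t\Phi(2^jU_{l,cj}\mid V_{lj})+O(1).
$$

By parts 1 and 3,

$$
\begin{aligned}
\Phi(2^jU_{l,cj}\mid V_{lj})&\le\Phi(2^jU_{l,cj}\mid V_{lj}-T_{l,cj})\\
&\le\Phi(2^jU_{l,cj}\mid2^jT_{l,cj})+\Phi(2^jT_{l,cj}\mid V_{lj}-T_{l,cj})\\
&\le\Phi(U_{l,cj}\mid T_{l,cj})+\Phi(2^jT_{l,cj}\mid V_{lj}-T_{l,cj})+O(1).
\end{aligned}
$$

Every fixed linear combination of the inputs has $\Phi\le\log P+O(1)$. Averaging over $c$ and using part 5 therefore gives

$$
r_l\le\frac1K\sum_{c=1}^K\sum_{j=0}^t\Phi(U_{l,cj}\mid T_{l,cj})+\frac{4^{t+1}}{3K}\log P+O(1). \tag{14}
$$

For fixed $(c,j)$, apply part 2 to each of the $q$ lines with that slope. This yields

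$$
\sum_l\Phi(U_{l,cj}\mid T_{l,cj})\le q\log P+O(1).
$$

Summing (14) over $l$, with $L=Mq$ and $K=4^tM$, we obtain

$$
\sum_lr_l\le\Big(t+1+\frac43\Big)q\log P+O(1).
$$

Thus $d_{\rm MISO}\le(t+3)q$.

The $q$ users with first coordinate zero do not interfere with one another, so $d_{\rm MISO}\ge q$. Finally, $q=4^{(1+\epsilon+o(1))t}$ and $L=4^{(1+2\epsilon+o(1))t}$, which gives the stated exponent. ■

## References

[1] I-W. Lai, L. Zheng, C.-H. Lee, and C. W. Tan, "Beamforming duality and algorithms for weighted sum rate maximization in cognitive radio networks," *IEEE J. Sel. Areas Commun.*, vol. 33, no. 5, 2015.

[2] F. Rashid-Farrokhi, K. J. R. Liu, and L. Tassiulas, "Transmit beamforming and power control for cellular wireless systems," *IEEE J. Sel. Areas Commun.*, vol. 16, no. 8, 1998.

[3] S. Vishwanath, N. Jindal, and A. Goldsmith, "Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels," *IEEE Trans. Inf. Theory*, vol. 49, no. 10, 2003.

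[4] H. Weingarten, Y. Steinberg, and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, vol. 52, no. 9, 2006.

[5] K. Shen and W. Yu, "Lagrangian duality of capacity regions of broadcast and multiple-access channels," arXiv:2612.44370.

[6] S. Karmakar and M. K. Varanasi, "The capacity region of the MIMO interference channel and its reciprocity to within a constant gap," *IEEE Trans. Inf. Theory*, vol. 59, no. 8, 2013.

[7] G. Bresler, A. Parekh, and D. N. C. Tse, "The approximate capacity of the many-to-one and one-to-many Gaussian interference channels," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, 2010.

[8] K. Gomadam, V. R. Cadambe, and S. A. Jafar, "A distributed numerical approach to interference alignment and applications to wireless interference networks," *IEEE Trans. Inf. Theory*, vol. 57, no. 6, 2011.

[9] A. Raja, V. M. Prabhakaran, and P. Viswanath, "Reciprocity in linear deterministic networks under linear coding," arXiv:0907.1432.

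[10] W. He, B. Nazer, and S. Shamai, "Uplink-downlink duality for integer-forcing," *IEEE Trans. Inf. Theory*, vol. 64, no. 3, 2018.

[11] R. Dougherty and K. Zeger, "Nonreversibility and equivalent constructions of multiple-unicast networks," *IEEE Trans. Inf. Theory*, vol. 52, no. 11, 2006.

[12] B. M. Hochwald, C. B. Peel, and A. L. Swindlehurst, "A vector-perturbation technique for near-capacity multiantenna multiuser communication, Part II: Perturbation," *IEEE Trans. Commun.*, vol. 53, no. 3, 2005.

[13] S.-N. Hong and G. Caire, "Compute-and-forward strategies for cooperative distributed antenna systems," *IEEE Trans. Inf. Theory*, vol. 59, no. 9, 2013.

[14] A. Padakandla and S. S. Pradhan, "Achievable rate region for three user discrete broadcast channel based on coset codes," *IEEE Trans. Inf. Theory*, vol. 64, no. 4, 2018.

[15] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, no. 11, 2014.

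[16] D. R. Karger, "Random sampling and greedy sparsification for matroid optimization problems," *Math. Program.*, vol. 82, 1998.

[17] Y. Birk and T. Kol, "Coding on demand by an informed source (ISCOD) for efficient broadcast of different supplemental data to caching clients," *IEEE Trans. Inf. Theory*, vol. 52, no. 6, 2006.

[18] R. H. Etkin and E. Ordentlich, "The degrees-of-freedom of the K-user Gaussian interference channel is discontinuous at rational channel coefficients," *IEEE Trans. Inf. Theory*, vol. 55, no. 11, 2009.

[19] Y. Wu, S. Shamai, and S. Verdú, "Information dimension and the degrees of freedom of the interference channel," *IEEE Trans. Inf. Theory*, vol. 61, no. 1, 2015.

[20] I. Kontoyiannis and M. Madiman, "Sumset and inverse sumset inequalities for differential entropy and mutual information," *IEEE Trans. Inf. Theory*, vol. 60, no. 8, 2014.

[21] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy," *Ann. of Math.*, vol. 180, no. 2, 2014.

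[22] F. Baccelli, A. El Gamal, and D. N. C. Tse, "Interference networks with point-to-point codes," *IEEE Trans. Inf. Theory*, vol. 57, no. 5, 2011.

[23] B. Bandemer, A. El Gamal, and Y.-H. Kim, "Optimal achievable rates for interference networks with random codes," *IEEE Trans. Inf. Theory*, vol. 61, no. 12, 2015.

[24] C. L. Siegel, "A mean value theorem in geometry of numbers," *Ann. of Math.*, vol. 46, no. 2, 1945.
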